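# Model checking after sufficient dimension reduction: how much lack of fit is retained?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A dimension-reduction model-adaptive test smooths the residuals of a generalized linear model over the $q$ indices of the true regression. These indices are sufficient for the response, but need not be sufficient for the residuals. We ask how much of the lack of fit they retain. First, we characterize the fitting methods for which some always remains. Canonical likelihood qualifies. Least squares with a bounded link does not, and the power can then converge to the significance level even when the indices are known. Second, for linear models with log-concave predictors, the smallest retained fraction lies between $1/(q+6)$ and $1/(q+1)$, whatever the number $p>q$ of predictors. Third, for predictors built from independent exponential variables, we prove a sharp bound on the losses in all directions together, and the smallest fraction is exactly $1/(q+1)$.

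## 1 Introduction

Let $Y$ be a response and $X$ a vector of $p$ predictors. The hypothetical model is
$$E(Y|X)=g(\alpha+\beta^\top X),\tag{1}$$
where $g$ is known and increasing. The alternative is
$$E(Y|X)=G(Z),\qquad Z=B^\top X,\tag{2}$$
where $G$ is unknown and $B$ has $q<p$ orthonormal columns.

The tests of Härdle and Mammen (1993) and Zheng (1996) smooth over all $p$ predictors. Guo and Zhu (2014) proposed estimating $B$ by sufficient dimension reduction and smoothing over $Z$ only. Tan, Zhu and Zhu (2018) carried this idea over to empirical processes, and Tan and Zhu (2019, 2022) to diverging dimension.

One step deserves a closer look. Under (2), the fitted slope converges to a vector $\tilde\beta$ that need not lie in the span of $B$. The difference $\Delta$ between the true and fitted regressions is then not a function of $Z$, and the test sees only $E(\Delta|Z)$. The proof of Theorem 3(i) in Guo and Zhu (2014) treats the two as equal. Tan and Zhu (2019) assume that $\tilde\beta$ lies in the span of $B$. Tan and Zhu (2022) adjoin the fitted slope to $B$, which for a kernel test would cost one more dimension. The argument of Li and Duan (1989) removes the difficulty when the loss is convex and $E(X|Z)$ is linear. But an estimator such as MAVE is used precisely to avoid this linearity condition.

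We therefore ask: *if $B$ is known, what fraction of the lack of fit survives the reduction?* To our knowledge this has not been studied. Theorem 1 determines when the fraction can vanish. Theorem 2 shows that log-concavity can replace the linearity condition at a cost of a factor $q+O(1)$. Theorem 3 gives, for a smaller class of designs, an exact bound which also shows that few alternatives can suffer a large loss.

The proof of Theorem 2 uses the tensor estimate from the proof of the logarithmic Brunn–Minkowski conjecture by OpenAI (2026). Liu, Sun and Xiong (2026) extended that method to centered bodies, and Han and Zhu (2026) gave another derivation of the estimate. The other proofs are elementary.

Section 2 defines the retained fraction. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 The retained lack of fit

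### 2.1 Basic construction

Let $\gamma=(\alpha,\beta)$ be estimated by minimizing the quasi-likelihood loss
$$\sum_{i=1}^n\int_0^{\alpha+\beta^\top x_i}\{g(s)-y_i\}w(s)\,ds$$
for a weight $w>0$. Least squares, which Guo and Zhu (2014) use, is $w=g'$. Likelihood with a canonical link is $w\equiv1$.

Write $\eta=\tilde\alpha+\tilde\beta^\top X$ for the population fit and $\Delta=G(Z)-g(\eta)$. The score equations are
$$E\{\Delta\,w(\eta)(1,X^\top)\}=0.\tag{3}$$
With residuals $\hat\epsilon_i$ and $K_{ij}=K\{B^\top(x_i-x_j)/h\}$, the statistic and its standardized version are
$$V_n=\frac{\sum_{i\ne j}\hat\epsilon_i\hat\epsilon_jK_{ij}}{n(n-1)h^q},\qquad T_n=\frac{\sum_{i\ne j}\hat\epsilon_i\hat\epsilon_jK_{ij}}{\{2\sum_{i\ne j}\hat\epsilon_i^2\hat\epsilon_j^2K_{ij}^2\}^{1/2}}.$$
Thus $V_n$ estimates $E[\{E(\Delta|Z)\}^2f(Z)]$, where $f$ is the density of $Z$. When $\Delta\ne0$, define the *retained fraction*, with unit weight in place of $f$, by
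$$\kappa=\frac{E\{E(\Delta|Z)\}^2}{E\Delta^2}.$$
We call the alternative *hidden* if $\kappa=0$. This happens exactly when the target of $V_n$ is zero.

### 2.2 A review on nonlinear confounding

Li (1997) studied how well a linear function of the predictors can be predicted nonlinearly from other linear functions. We use the following version of this notion.

Let $\mathcal U$ be the space of centered linear functions of $X$ that are uncorrelated with $Z$. Choose an orthonormal basis $U_1,\dots,U_{p-q}$ that diagonalizes the form $E\operatorname{Cov}(\cdot,\cdot|Z)$, and write
$$E\operatorname{Var}(U_j|Z)=1/\lambda_j,\qquad \lambda_1\ge\dots\ge\lambda_{p-q}\ge1,\qquad\phi_j=E(U_j|Z).$$
The linearity condition says that all $\lambda_j=1$. In general, $\lambda_1$ is the largest ratio of the best linear to the best unrestricted mean squared error in predicting a linear function of $X$ from $Z$.

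**Proposition 1.** *Assume Conditions 1) and 2) in the Appendix, and let $w\equiv1$.*

*(i) If $g(s)=s$ and $G(Z)$ is orthogonal to $\phi_1,\dots,\phi_{k-1}$, then $\kappa\ge1/\lambda_k$. Equality holds for $G(Z)=\phi_k$ when $\lambda_k>1$.*

*(ii) If $0<c_1\le g'\le c_2$ on an interval containing the values of $\eta$ and $g^{-1}\{G(Z)\}$, then $\kappa\ge c_1/(c_2\lambda_1)$.*

Without restrictions on the design, $\lambda_1$ is unbounded. To see this, let $X$ concentrate near a parabola.

## 3 Main properties

### 3.1 Consistency

The existence of hidden alternatives depends only on the following property of the weight:
$$s\mapsto(a+bs)w(s)\ \text{ is strictly increasing on }\mathbb R\text{ for some }a,b.\tag{M}$$

**Theorem 1.** *Assume Condition 1).*

*(i) If (M) holds, no alternative satisfying Condition 2) is hidden.*

*(ii) If (M) fails, there is a hidden alternative with $p=2$ and $q=1$. In it, $X$ has a smooth positive density on a rectangle, $G$ is smooth and nonconstant, and $Y$ is bounded. The population loss has a unique global minimizer, with positive definite Hessian. Under Condition 3),*
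$$T_n\Rightarrow N(0,1).$$
*Moreover, $V_n\to0$ in probability if $B$ is replaced by any root-$n$ consistent estimate.*

**Remark 1.** Section 4 shows that (M) fails for least squares with any bounded link. Hence Theorem 3(i) of Guo and Zhu (2014) does not hold for all designs in the logistic and probit models. The remedy is to compute the residuals with $w\equiv1$. This loss is convex for every increasing link, and the smoothing dimension stays at $q$.

For sufficiently regular designs least squares is safe, even though its loss need not be convex.

**Proposition 2.** *Assume Conditions 1) and 2), with $w=g'$ bounded. If $X$ is elliptically distributed and log-concave, no alternative is hidden.*

### 3.2 Power study

We now drop all symmetry and bound the size of the signal left to the test.

**Theorem 2.** *If $X$ has a log-concave density on $\mathbb R^p$, then for every $B$,*
$$\lambda_1\le q+5+\frac1{q+3}.$$
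*For every $p>q$, some log-concave design and some $B$ have $\lambda_1=q+1$.*

Combining this with Proposition 1 gives the following.

**Corollary 1.** *For the linear model, the infimum of $\kappa$ over log-concave designs and alternatives (2) lies in $\big(1/(q+6),\,1/(q+1)\big]$. In the setting of Proposition 1(ii), every log-concave design has $\kappa>c_1/\{c_2(q+6)\}$.*

The next result controls all the $\lambda_j$ at once. Let $\mathcal E$ consist of the affine images of finitely many independent standard exponential variables, together with their limits in distribution and in second moments. It contains all affine images of vectors with independent normal, exponential, Laplace, logistic or Gumbel components. For example, a logistic variable is $\sum_k(E_k-E_k')/k$ for independent exponentials $E_k,E_k'$.

**Theorem 3.** *If $X\in\mathcal E$ has a density, then for every $B$,*
$$\sum_{j=1}^{p-q}(\lambda_j-1)\le q.\tag{4}$$
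*Equality is attained for every $p>q$.*

**Remark 2.** Inequality (4) gives $\lambda_k\le1+q/k$. So in a linear model, every alternative orthogonal to $\phi_1,\dots,\phi_{k-1}$ retains at least $k/(q+k)$ of its lack of fit. For standardized $X\in\mathcal E$, (4) and Jensen's inequality also give
$$E\|E(X|Z)-BB^\top X\|^2=\sum_j(1-1/\lambda_j)\le q(1-q/p).$$
Hall and Li (1993) proved approximate linearity for most projections. This bound holds for every projection.

## 4 Examples

All values in this section are exact.

### 4.1 Links and fitting methods

| Fitting method | $w(s)$ | Increasing function in (M) |
|---|---|---|
| Canonical likelihood, linear least squares | $1$ | $s$ |
| Least squares, $g=\exp$ | $e^s$ | $w(s)$ |
| Probit likelihood | $\Phi'/\{\Phi(1-\Phi)\}$ | $sw(s)$ |
| Complementary log-log likelihood | $e^s/(1-e^{-e^s})$ | $w(s)$ |
| Least squares, bounded $g$ | $g'(s)$ | none |

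The probit weight is the sum of the normal hazard function at $s$ and at $-s$. That function is convex (Sampford 1953), so $w$ increases with $|s|$. For the last row, if $(a+bs)g'(s)$ were strictly increasing, then $g'(s)\ge c/|s|$ on one tail for some $c>0$, and $g$ would be unbounded.

### 4.2 Independent exponential predictors

Let $X_1,\dots,X_p$ be independent standard exponentials. Split them into $p-q$ blocks of sizes $p_j$, and let $Z$ consist of the $q$ within-block contrasts.

The mean of block $j$ has variance $1/p_j$. The minimum of the block is independent of $Z$ and has variance $1/p_j^2$. The mean and the minimum differ by a function of $Z$. Hence the ratios $\lambda_j$ are the block sizes, and (4) is an equality. One block of size $q+1$, with the others of size one, gives $\lambda_1=q+1$.

In the smallest case, take $G=|X_1-X_2|$. The least squares fit is $(X_1+X_2)/2$, whose direction is orthogonal to $B$. Here $E\Delta^2=1/2$ and $\kappa=1/2$. The simulations of Guo and Zhu (2014) use linear models with normal predictors, for which $\kappa=1$.

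## 5 Discussions

The fitting method decides whether a misspecification can disappear under dimension reduction. For the canonical fit, the design controls how much can be lost. These losses occur with $B$ known, so they cannot be removed by estimating $B$ more accurately.

Theorem 2 does not identify the exact constant over all log-concave designs. We conjecture that it is $q+1$, and that (4) holds for all such designs. We also do not know whether logistic least squares can have a hidden alternative under a log-concave design that is not elliptical.

## Appendix. Proof of the theorems

### A.1 Conditions

1) The link $g$ is smooth with $g'>0$. The weight $w$ is positive and real analytic.

2) $X$ has a density and finite second moments. The variables $G(Z)$, $g(\eta)$ and $w(\eta)(1+\|X\|)$ are square integrable, and (3) holds.

3) $K$ is a symmetric Lipschitz density with compact support, $h\to0$ and $nh^2\to\infty$. The loss is minimized over a compact set with the population minimizer in its interior.

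### A.2 Lemmas

The lemmas are needed only for Theorem 2. The method of Lemmas 1 and 2 is that of OpenAI (2026), where the tensor estimate is Lemma 6.1. We claim no novelty for them, and give proofs that do not assume symmetry.

Let $e^{-\Psi}$ be a centered density, with $\Psi$ smooth and $H=\nabla^2\Psi$ bounded above and below by positive multiples of the identity. We use the following known fact about moment maps.

> There is a smooth $\varphi$, with positive definite and bounded Hessian, such that $\nabla\varphi$ is a diffeomorphism of the whole space carrying the density $e^{-\varphi}$ to $e^{-\Psi}$.

Existence is due to Berman and Berndtsson (2013) and Cordero-Erausquin and Klartag (2015), and the Hessian bound to Klartag (2014, Remark 3.5). For the whole-space version see Fathi (2019, Corollary 2.4) and Liu, Sun and Xiong (2026, Section 3.1).

Let $\varphi^*$ be the Legendre transform, $\tau=(\nabla^2\varphi^*)^{-1}$ and $C_{ijk}=\partial_{ijk}\varphi^*$. Then $\tau$ is bounded. Let $\delta_k=\partial_k\Psi-\partial_k$ be the adjoint of $\partial_k$ in $L^2(e^{-\Psi})$, with norm $\|\cdot\|$. Repeated indices are summed. Integration by parts under $e^{-\varphi}$, and direct differentiation, give
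$$\delta_k\tau^{ik}=x^i,\qquad\partial_j\delta_k=\delta_k\partial_j+H_{jk}.\tag{5}$$
Put $\mathcal Lu=-\delta(\tau\nabla u)=\operatorname{tr}(\tau\nabla^2u)-x^\top\nabla u$. For smooth $u$, define
$$N=\tau\nabla^2u,\qquad M=N\tau,\qquad v^i=\delta_kM^{ik}.$$
Then
$$v=-\tau\nabla(\mathcal L+1)u,\qquad\delta v=\mathcal L(\mathcal L+1)u.\tag{6}$$
To check the first identity at a point, change coordinates linearly so that $\tau=I$ there. Then $\partial_k\tau^{ij}=-C_{ijk}$, and both sides equal $u_{ij}x^j-u_{ikk}+C_{ijk}u_{jk}$.

**Lemma 1.** *The functions $\mathcal L(\mathcal L+1)u$, $u\in C_c^\infty$, are dense in the orthogonal complement of the affine functions.*

*Proof of Lemma 1.* They lie in that complement, since $E(F\,\delta v)=E\operatorname{tr}(M\nabla^2F)$ for smooth $F$.

Let $F\in L^2$ be orthogonal to all of them. Then $F_1=(\mathcal L+1)F$ satisfies $\mathcal LF_1=0$, so both functions are smooth by elliptic regularity. Write $|\nabla F|_\tau^2=\nabla F^\top\tau\nabla F$. As $\tau$ is bounded, there are compactly supported cutoffs $\chi\uparrow1$ with $|\nabla\chi|_\tau\le\varepsilon\to0$. Set
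$$a=\|\chi^2F_1\|,\qquad b=\|\chi|\nabla F|_\tau\|,\qquad c=\|\chi^3|\nabla F_1|_\tau\|.$$
Test $\mathcal LF_1=0$ against $\chi^6F_1$, and test $F_1=(\mathcal L+1)F$ against $\chi^4F_1$ and $\chi^2F$. This gives, in turn,
$$c\le6\varepsilon a,\qquad a\le\|F\|+10\varepsilon b,\qquad b^2\le\|F\|(\|F\|+a+2\varepsilon b).$$
So $a$ and $b$ stay bounded and $c\to0$. Hence $F_1$ is constant and $E|\nabla F|_\tau^2<\infty$.

By (6), $\delta(\tau\nabla^2F\,\tau)=0$. Testing this against $\chi^2\nabla F$ gives
$$E[\chi^2\operatorname{tr}\{(\tau\nabla^2F)^2\}]\le4\varepsilon^2E|\nabla F|_\tau^2\to0.$$
Thus $F$ is affine. ∎

**Lemma 2.** *For $u\in C_c^\infty$, put $\mathcal H=E\operatorname{tr}(M\tau^{-1}MH)$. Then*
$$\mathcal H+E(v^\top Hv)\le E(\delta v)^2.$$

*Proof of Lemma 2.* By (5), $E(\delta v)^2=E\operatorname{tr}\{(Dv)^2\}+E(v^\top Hv)$. At a point where $\tau=I$, both $N$ and $Dv$ are symmetric, the latter by (6). Therefore
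$$\operatorname{tr}\{(Dv)^2\}\ge2\operatorname{tr}(N\,Dv)-\operatorname{tr}(N^2).$$
Apply (5) to $\partial_jv^i$ and $\partial_jx^i$ and integrate by parts. We obtain
$$E\operatorname{tr}(N\,Dv)=\mathcal H+EI_1,\qquad I_1=\partial_kN^j_i\,\partial_jM^{ik},$$
$$E\operatorname{tr}(N^2)=\mathcal H+EI_2,\qquad I_2=\partial_k(N^2)^j_i\,\partial_j\tau^{ik}.$$
It remains to show that $2I_1-I_2\ge0$.

Both terms are invariant under linear changes of coordinates. So take $\tau=I$ and $\nabla^2u=\operatorname{diag}(a_i)$ at the point. Abbreviate $S=u_{ijk}$, $C=C_{ijk}$ and $\bar a=(a_i+a_j+a_k)/3$. Then
$$I_1=\sum_{i,j,k}(S-Ca_i)\{S-C(a_i+a_k)\},\qquad I_2=-\sum_{i,j,k}(a_i+a_j)(S-Ca_i)C.$$
Since $S$ and $C$ are symmetric in their indices, symmetrization gives
$$2I_1-I_2=\sum_{i,j,k}\big\{2(S-C\bar a)^2+\tfrac12C^2(a_i-\bar a)^2\big\}\ge0.\qquad∎$$

**Lemma 3.** *Let $X\in\mathbb R^d$ have mean zero, identity covariance and density $e^{-W}$, where $W$ is a maximum of finitely many affine functions. Put*
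$$\nu=\operatorname{Cov}(X_d,W),\qquad Q=1+X^\top\nabla W-(W-EW).$$
*Then $[E\{\rho\,(\partial_dW-\nu)\}]^2\le E(\rho^2Q)$ for every square integrable $\rho$.*

*Proof of Lemma 3.* Write $W=\max_j\ell_j$ with distinct $\ell_j(x)=a_j^\top x+b_j$, and let $A_j=\{W=\ell_j\}$. On $A_j$, $Q$ equals $Q_j=1+EW-b_j$. We have $Q_j\ge1$ because $b_j\le W(0)\le EW$.

For $k\ge4$ and $(x,y)\in\mathbb R^{d+1}$, define
$$\Phi_j=\log\{1+e^{k(\ell_j(x)-y)}\},\qquad\Psi=y+\frac{\|x\|^2+y^2}{k}+\sum_j\Phi_j+\text{const}.$$
Lemmas 1 and 2 apply to the density $e^{-\Psi}$ after centering. Let $\tilde X$ be the centered vector, $L=\tilde X_d$ and $\zeta=E(L\tilde X)$. Since $H\succeq0$,
$$E(v^\top Hv)\ge2E(v^\top H\zeta)-E(\zeta^\top H\zeta)=2E(\delta v\,\partial_\zeta\Psi)-E(\partial_\zeta\Psi)^2.$$
So Lemma 2 gives $\mathcal H\le E(\delta v-\partial_\zeta\Psi)^2$.

For $F=\sum_jc_j\Phi_j$, the Cauchy–Schwarz inequality and (5) give
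$$\{E(F\delta v)\}^2=\{E\operatorname{tr}(M\nabla^2F)\}^2\le\mathcal H\sum_jc_j^2E\operatorname{tr}(\tau\nabla^2\Phi_j)=\mathcal H\sum_jc_j^2E(\tilde X^\top\nabla\Phi_j).$$
The function $\partial_\zeta\Psi-L$ is orthogonal to the affine functions. By Lemma 1 we may let $\delta v$ converge to it, obtaining
$$\Big\{\sum_jc_jE(\partial_\zeta\Phi_j-L\Phi_j)\Big\}^2\le EL^2\sum_jc_j^2E(\tilde X^\top\nabla\Phi_j).\tag{7}$$

Now let $k\to\infty$. Both $e^{-\Psi}$ and $\Phi_je^{-\Psi}$ are dominated by a multiple of $e^{-W-|y-W|}$. They converge almost everywhere to $e^{-y}I(y>W)$ and to $0$, respectively. Hence the mean tends to $(0,EW+1)$, $\zeta\to(e_d,\nu)$, $EL^2\to1$ and $E(L\Phi_j)\to0$.

Next, $\nabla\Phi_j=k(1+e^{-s})^{-1}(a_j,-1)$ with $s=k(\ell_j-y)$. In the variables $(x,s)$, the measure $k(1+e^{-s})^{-1}e^{-\Psi}dx\,dy$ has density dominated by a multiple of $e^{-W-|s|/2}$. This density converges to $I(x\in A_j)e^{-W}e^s/(1+e^s)^2$. Therefore (7) becomes
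$$\Big\{\sum_jc_jP(A_j)(a_{jd}-\nu)\Big\}^2\le\sum_jc_j^2P(A_j)Q_j.$$
The choice $c_j=(a_{jd}-\nu)/Q_j$ yields $E\{(\partial_dW-\nu)^2/Q\}\le1$. The lemma follows by the Cauchy–Schwarz inequality. ∎

### A.3 Proofs of the theorems

*Proof of Proposition 1.* (i) Put $t_j=1-1/\lambda_j$. Then $E(\phi_j\phi_k)=E(\phi_jU_k)=t_jI(j=k)$. Decompose $G=\ell+\sum_jc_j\phi_j+G_0$ orthogonally, with $\ell$ affine in $Z$. The least squares fit is $\ell+\sum_jc_jt_jU_j$. Hence
$$E\Delta^2=\sum_j\frac{c_j^2t_j}{\lambda_j}+EG_0^2,\qquad E\{E(\Delta|Z)\}^2=\sum_j\frac{c_j^2t_j}{\lambda_j^2}+EG_0^2,$$
which proves (i).

(ii) Let $\xi=g^{-1}\{G(Z)\}$ and $\bar\eta=E(\eta|Z)$, and let $\ell$ be the best affine predictor of $\eta$ from $Z$. By the definition of $\lambda_1$,
$$\|\xi-\ell\|\le\|\xi-\bar\eta\|+(\lambda_1-1)^{1/2}\|\eta-\bar\eta\|\le\lambda_1^{1/2}\|\xi-\eta\|.$$
By (3),
$$J:=E\{\Delta(\xi-\eta)\}=E\{E(\Delta|Z)(\xi-\ell)\}\le\lambda_1^{1/2}\|E(\Delta|Z)\|\,\|\xi-\eta\|.$$
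Also $J\ge\|\Delta\|^2/c_2$ and $J\ge c_1\|\xi-\eta\|^2$. Multiplying these two lower bounds proves (ii). ∎

*Proof of Theorem 1.* (i) Let $\psi(s)=(a+bs)w(s)$ be strictly increasing. By (3), $E\{\Delta\psi(\eta)\}=0$. If $E(\Delta|Z)=0$, this reads
$$E\operatorname{Cov}\{g(\eta),\psi(\eta)|Z\}=0.$$
Two strictly increasing functions of a nondegenerate variable have positive covariance. So $\eta$ is a function of $Z$, and $\Delta=E(\Delta|Z)=0$.

(ii) Suppose that (M) fails. Then $(a+bs)w(s)$ is nondecreasing only when $a=b=0$. Indeed, by analyticity such a function would be constant. If $(a,b)\ne0$, this forces $w$ to be constant, and then (M) holds.

*Step 1: the design.* For $z\in(0,1)$ and real $u,v$, let
$$k(z,u,v)=\tfrac14\{g(u)-g(v)\}\{w(u)(1,z,u)-w(v)(1,z,v)\}\in\mathbb R^3.$$
If $(a,c,b)$ has nonnegative inner product with all these vectors, then $(a+cz+bs)w(s)$ is nondecreasing in $s$ for every $z$. Hence $(a,c,b)=0$. The origin is therefore interior to the convex hull of finitely many vectors $k_j=k(z_j,u_j,v_j)$. After a small perturbation, the $z_j$ are distinct.

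Choose smooth functions $u,v:[-2,2]\to(-L,L)$, for some $L$, with $u(z_j)=u_j$ and $v(z_j)=v_j$. Require both graphs to pass through the three anchor points $(-1,0)$, $(0,1)$ and $(1,0)$. Define $X=(Z,U)$ as follows.

- $Z$ is a mixture of normal laws with variance $\sigma^2$, each truncated to $[-2,2]$. The centers $-1,0,1$ have weight $(1-\varepsilon)/3$ each. The center $z_j$ has weight $\varepsilon\pi_j$, where $\pi$ is a probability vector.
- Given $Z=z$, $U$ is the equal mixture of $N\{u(z),\sigma^2\}$ and $N\{v(z),\sigma^2\}$, each truncated to $[-L,L]$.

Set $G(Z)=E\{g(U)|Z\}$. The vector
$$E[\{g(U)-G(Z)\}w(U)(1,Z,U)]\tag{8}$$
is affine in $\pi$. As $\sigma\to0$, its value at the $j$th vertex of the simplex tends to $\varepsilon k_j$. So for each $\varepsilon$ we can choose $\sigma\le\varepsilon$ and $\pi$ that make (8) vanish. Then $\gamma_0=(0,0,1)$, for which $\eta=U$, solves (3). Moreover $E(\Delta|Z)=0$ and $\Delta\ne0$.

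*Step 2: global minimality.* Let $\xi=g^{-1}\{G(Z)\}\in[-L,L]$. Up to a constant, the population loss is
$$R_\varepsilon(\gamma)=E\int_\xi^{\alpha+\beta^\top X}\{g(s)-g(\xi)\}w(s)\,ds,$$
and the inner integral is nonnegative. As $\varepsilon\to0$, the law of $(Z,U,\xi)$ converges to the uniform law on the anchors, with $\xi=U$. Hence $R_\varepsilon$ converges, with two derivatives and uniformly on compact sets, to a limit $R_0$. The anchors are not collinear. So $\gamma_0$ is the only zero of $R_0$, and the Hessian there is positive definite.

For all sufficiently large $\|\gamma\|$, we have $|\alpha+\beta^\top X|\ge L+1$ on a neighborhood of fixed size of at least one anchor. For these $\gamma$, $R_\varepsilon$ is bounded away from zero uniformly in small $\varepsilon$, whereas $R_\varepsilon(\gamma_0)\to0$. Consequently, for small $\varepsilon$, all minimizers lie in a ball around $\gamma_0$ on which $R_\varepsilon$ has positive definite Hessian. The stationary point $\gamma_0$ is thus the unique minimizer. Also $G(0)\ne G(1)$ for small $\varepsilon$.

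Fix such an $\varepsilon$. Let $Y$ be $G(Z)$ plus independent bounded centered noise. For a binary model, let $Y$ be Bernoulli with mean $G(Z)$.

*Step 3: the statistic.* Standard M-estimation gives $\hat\gamma-\gamma_0=O_p(n^{-1/2})$ (van der Vaart 1998, Theorems 5.7 and 5.23). Put $e_i=y_i-g(u_i)$. These variables are bounded and satisfy $E(e_i|z_i)=0$.

Expand $V_n$ in $\hat\gamma-\gamma_0$. The coefficient of the linear term is a $U$-statistic with mean zero and variance $O\{n^{-1}+(n^2h)^{-1}\}$. The remainder is $O_p(n^{-1})$. Thus
$$V_n=\frac{\sum_{i\ne j}H_{ij}}{n(n-1)h}+O_p(n^{-1}),\qquad H_{ij}=e_ie_jK_{ij}.$$
This kernel is degenerate, with $EH_{12}^2\asymp h$ and $EH_{12}^4=O(h)$. The conditional mean of $H_{13}H_{23}$ given observations 1 and 2 has second moment $O(h^3)$. Theorem 1 of Hall (1984) applies because $(h^3+h/n)/h^2\to0$. By Chebyshev's inequality and $\max_i|\hat\epsilon_i-e_i|=o_p(1)$, the squared denominator of $T_n$ is $2n^2EH_{12}^2\{1+o_p(1)\}$. Hence $T_n\Rightarrow N(0,1)$.

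Finally, a root-$n$ perturbation of $B$ alters $O_p(n^2h)$ of the $K_{ij}$, each by at most $O_p(n^{-1/2}h^{-1})$. It therefore changes $V_n$ by $o_p(1)$. ∎

*Proof of Proposition 2.* Suppose the alternative is hidden, and write $\eta=\ell(Z)+U$ with $\ell$ affine and $U\in\mathcal U$. Then $U\ne0$, and (3) gives
$$E\operatorname{Cov}\{g(\eta),g'(\eta)U|Z\}=0.\tag{9}$$
Given $Z$, the variable $U$ has a symmetric log-concave density $f_0$, with distribution function $F$ and $\bar F=1-F$. Hoeffding's covariance identity gives
$$\operatorname{Var}\{g(\ell+sU)|Z\}=2\iint_{a<b}g'(\ell+a)g'(\ell+b)F(a/s)\bar F(b/s)\,da\,db.$$
The exponential tails allow differentiation at $s=1$. The conditional covariance in (9) is therefore
$$\iint_{a<b}g'(\ell+a)g'(\ell+b)\{bf_0(b)F(a)-af_0(a)\bar F(b)\}\,da\,db.$$
The expression in braces vanishes unless both $a$ and $b$ lie in the support. In its interior, the expression is positive for $a<0<b$. For $0\le a<b$ it is nonnegative, because the hazard increases and so
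$$f_0(b)/\bar F(b)\ge f_0(a)/\bar F(a)\ge f_0(a)/F(a).$$
The case $a<b\le0$ is symmetric. This contradicts (9). ∎

*Proof of Theorem 2.* The example is in Section 4.2. For the upper bound, note that $(Z,U_1)$ is log-concave in dimension $d=q+1$. It suffices to prove, for every log-concave $(Z,U)$ in $\mathbb R^d$ and every bounded measurable $\phi_0$, that
$$\min_{\ell\text{ affine}}E\{U-\ell(Z)\}^2\le\Big(d+4+\frac1{d+2}\Big)E\{U-\phi_0(Z)\}^2.\tag{10}$$

Write the density as $e^{-W}$. Almost everywhere, $W$ is an increasing limit of coercive maxima of finitely many affine functions. Inequality (10) passes to this limit by dominated convergence. So assume that $W$ is such a maximum. After an affine change, we may also assume that $X=(Z,U)$ has mean zero and identity covariance. We must then bound $E\operatorname{Var}(U|Z)$ from below.

*Step 1: a tilted residual.* Put $D=d+4$, $c=1/(2D)$ and $\bar W=W-EW$. Define
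$$\omega=e^{c\bar W},\qquad m_j=E(\omega^j|Z),\qquad\phi(Z)=E(\omega^2U|Z)/m_2,\qquad r=U-\phi(Z).$$
Since $W$ has linear growth from above and below, $\phi$ has at most linear growth. This justifies the integrations below.

For convex $V$ on $\mathbb R^k$, the function $t\mapsto t^k\int e^{-tV}$ is log-concave on $(0,\infty)$ (Fradelizi, Madiman and Wang 2016). This follows from Prékopa's theorem applied to $tV(x/t)$. With $k=d$, it gives
$$\operatorname{Var}W\le d,\qquad\frac{\|\omega\|}{E\omega}\le\Big\{\frac{(1-c)^2}{1-2c}\Big\}^{d/2}\le e^{c/4}\le1+c.\tag{11}$$
With $k=1$, conditionally on $Z$, it gives
$$\frac{m_4}{m_2^2}-1\le\frac{4c^2}{1-4c}=\frac1{D(D-2)},\qquad1-\frac{m_3^2}{m_2m_4}\le\frac{c^2}{(1-3c)^2}.\tag{12}$$
We will apply Lemma 3 with $\rho=\omega r$.

*Step 2: the right side of Lemma 3.* Let $A(s)=\int r(x)^2e^{-(1-2c)W(sx)}dx$. A change of variables shows that
$$s^{d+2}A(s)=\int\{u-s\phi(z/s)\}^2e^{-(1-2c)W(z,u)}\,dz\,du.$$
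This is smallest at $s=1$, because $\phi$ is the conditional mean under the tilted density. Differentiating at $s=1$ gives
$$E(\rho^2X^\top\nabla W)=\frac{d+2}{1-2c}E\rho^2.$$
Now $1+(d+2)/(1-2c)\le D$, and $e^y(1-y)\le1$ for all $y$. Hence
$$E(\rho^2Q)\le E\{r^2e^{\bar W/D}(D-\bar W)\}\le D\,Er^2.\tag{13}$$

*Step 3: the left side of Lemma 3.* Integration by parts in $u$ gives $E(\rho\,\partial_dW)=E\omega/(1-c)$. Since $E(\omega^2r|Z)=0$, (11) and (12) imply
$$|E\rho|=\Big|E\Big\{\Big(\omega-\frac{m_3}{m_4}\omega^2\Big)r\Big\}\Big|\le\Big\{E\Big(m_2-\frac{m_3^2}{m_4}\Big)\Big\}^{1/2}\|r\|\le\frac{c(1+c)}{1-3c}\|r\|\,E\omega.$$
Suppose that $D\,Er^2<1$. By (11), $|\nu|\le\sqrt d$, so $|\nu|\,\|r\|\le(1-8c)^{1/2}\le1-4c$. As $(1+c)(1-4c)\le1-3c$, we get $|\nu E\rho|\le cE\omega$. Therefore
$$E\{\rho(\partial_dW-\nu)\}\ge\Big(\frac1{1-c}-c\Big)E\omega\ge1,$$
where $E\omega\ge1$ by Jensen's inequality. Lemma 3 and (13) then give $D\,Er^2\ge1$, a contradiction. So $D\,Er^2\ge1$.

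*Step 4: removing the tilt.* We have $\phi(Z)-E(U|Z)=\operatorname{Cov}(U,\omega^2|Z)/m_2$. By (12), its square is at most $\operatorname{Var}(U|Z)/\{D(D-2)\}$. Consequently
$$1\le D\,Er^2\le\Big(D+\frac1{D-2}\Big)E\operatorname{Var}(U|Z),$$
which proves (10). ∎

*Proof of Theorem 3.* First let $X$ itself have $p$ independent standard exponential components. Let $B_\perp$ complete $B$ to an orthogonal matrix, and put $U=B_\perp^\top X$. Let $Z_\sigma$ be $Z$ plus independent $N(0,\sigma^2I)$ noise. Define
$$\phi(Z_\sigma)=E(U|Z_\sigma),\qquad r=U-\phi(Z_\sigma),\qquad S=E(rr^\top).$$
Shifting $X$ by $x$ changes $r$ into
$$r_x=U+B_\perp^\top x-\phi(Z_\sigma+B^\top x).$$
Because of the normal noise, $y\mapsto E\phi(Z_\sigma+y)$ is smooth. The Jacobian of $Er_x$ at $x=0$ thus has the form $J=B_\perp^\top-AB^\top$ for some matrix $A$. It follows that $JJ^\top\succeq I$.

Fix a coordinate $i$ and $s>0$. By lack of memory, the law of $r$ given $X_i>s$ is that of $r_{se_i}$. The difference $r_{se_i}-r$ is a function of $Z_\sigma$, and so is orthogonal to $r$. Hence $E(rr^\top|X_i>s)\succeq S$, and therefore
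$$E(rr^\top|X_i\le s)\preceq S.$$
Thus $\mu_s=E(r|X_i\le s)$ satisfies $\mu_s^\top S^{-1}\mu_s\le1$. Since $Er=0$,
$$\mu_s=-\frac{Er_{se_i}}{e^s-1}\to-Je_i\qquad(s\to0).$$
Summing over $i$ gives
$$\operatorname{tr}S^{-1}\le\operatorname{tr}(S^{-1}JJ^\top)\le p.$$

For bounded continuous $\phi_0$, the second moment matrix of $U-\phi_0(Z_\sigma)$ dominates $S$. Its inverse therefore also has trace at most $p$. Let $\sigma\to0$, and then let $\phi_0(Z)\to E(U|Z)$ in $L^2$. We obtain $\sum_j\lambda_j\le p$, which is (4).

Now let $X$ be an affine image of a longer exponential vector. Its space $\mathcal U$ is a subspace of the corresponding space for that vector. By eigenvalue interlacing, each $\lambda_j$ can only decrease. All terms in (4) are nonnegative, so (4) persists.

Finally, the approximation by bounded continuous $\phi_0$ also shows that (4) is preserved under convergence in distribution and in second moments. Equality was shown in Section 4.2. ∎
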